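\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Z}{\mathbb Z}

\title{The price of limited visibility in channels realized by anonymous oblivious mobile robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected swarm of $k$ anonymous oblivious robots on the infinite 8-grid can carry a message in its shape. Yamauchi and Yamashita showed that, with unlimited visibility, the capacity of this channel is between $1$ and $6$ bits per robot. They asked to close this gap, to optimize code size and delay together, and to find algorithms with constant visibility. Let $\lambda$ be the growth constant of lattice animals on the 8-grid. We prove that, for a receiver in the row of the sender, the capacity with visibility range $r$ is
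\[
\log_2\lambda-\lambda^{-2r^2+O(r)}
\]
bits per robot. The upper bound holds for every $r$ and every deterministic algorithm that uses only relative positions and is correct when an adversary schedules the moves one at a time. The lower bound holds for every sufficiently large $r$. It is attained by an algorithm that needs no compass, no clock and no knowledge of $k$, and that covers distance $m$ in $(k+O_r(1))m$ moves. This delay is asymptotically optimal as $k$ and $m/k$ grow. It follows that the capacity with unlimited visibility is exactly $\log_2\lambda>2.69$, and that it is attained with asymptotically optimal delay.
\end{abstract}

\section{Introduction}

An oblivious robot remembers nothing, so whatever a swarm of such robots knows must be written in its shape. A swarm that moves one robot at a time must change its shape in order to travel. Yamauchi and Yamashita~\cite{YY} turned this conflict into a coding problem. A sender arranges $k$ robots in a connected configuration on the 8-grid. The swarm travels a distance $m$ and stays connected. A receiver then has to recover the message from the configuration that arrives.

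They gave a code of size $2^{k-14}$ with delay about $10km$, and a code of size $2^{\lfloor k/2\rfloor}$ with delay about $km$. They proved that the size is at most $2^{6(k-1)}$ and that a delay of about $km$ is necessary. Their robots see the whole swarm and share a coordinate system. Three of their open problems are to close the gap in the code size, to make size and delay optimal at once, and to work with a constant visibility range. We answer these three questions on the infinite 8-grid.

There are $\lambda^{k-o(k)}$ connected shapes with $k$ cells, for a constant $\lambda$. The natural goal is therefore $\log\lambda$ bits per robot, where logarithms are to base $2$. Constant visibility puts a real obstacle in the way. A typical shape contains every feasible local pattern many times. Any pattern that an algorithm uses as an instruction to move thus also occurs by accident inside a typical message, and an anonymous oblivious robot cannot tell the two apart. We determine how much this costs.

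\medskip\noindent{\bf Our contributions.}
Let each robot see the square of side $2r+1$ around it, and let the receiver be in the row of the sender.
\begin{enumerate}
\item For every $r$, a large swarm loses at least $\lambda^{-2r^2-O(r)}$ bits per robot relative to $\log\lambda$ (Theorem~\ref{thm:upper}). This holds for deterministic algorithms that are correct under every fair sequential schedule, even if the robots share a compass and know $k$ and $m$. The robots do not know their absolute positions.
\item For every sufficiently large $r$, an algorithm $ALG_r$ loses at most $\lambda^{-2r^2+O(r)}$ bits per robot for large $k$, and has delay $(k+O_r(1))m$ (Theorem~\ref{thm:lower}). It works for asynchronous robots that have no compass and know neither $k$ nor $m$.
\item In the model of~\cite{YY}, the capacity is exactly $\log\lambda$, and it is attained with asymptotically optimal delay (Corollary~\ref{cor:capacity}). The previous rate at that delay was $1/2$, whereas $\log\lambda>2.69$.
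\item If the swarm size may depend on the symbol and the receiver is far enough away, the optimal expected size is $(1+o(1))H(S)/\log\lambda$ as the entropy $H(S)$ of the source grows (Theorem~\ref{thm:variable}). The previous coefficients of $H(S)$ were $1/6$ and $1$.
\end{enumerate}

The exponent $2r^2$ is half the area that a robot sees. A swarm cannot advance unless some robot moves while half of its view is empty. Such a view occurs in a typical shape with frequency at least about $\lambda^{-2r^2}$. In the other direction, $ALG_r$ moves a robot only if nearly half of its view is a solid region. Messages can avoid such regions at a cost of about $\lambda^{-2r^2}$ bits per robot. The main work is to build a solid machine that reads and writes these messages, cannot be imitated by any part of them, and wastes only a bounded number of moves per unit of distance.

\medskip\noindent{\bf Related works.}
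The closest work is~\cite{YY}, and we know of no published improvement of its bounds. We borrow from it the idea of keeping two copies of a word and rewriting each from the other. Locomotion of connected modular robots is studied in~\cite{DSY}, and with local rules in~\cite{BKRT,CYKY}. Moving modules from the rear to the front is a standard method there. Reshaping a solid ensemble by moving holes through it appears in~\cite{DGLCP}. These papers do not ask how much information the shape carries.

The TuringMobile of Di Luna, Flocchini, Santoro and Viglietta~\cite{DFSV} stores the registers of a machine in the distances between a few oblivious robots in Euclidean space. Our heads are a discrete version of this idea, made of holes. A TuringMobile must stay recognizable among the other robots, and the cost of recognizability is what we study here. Fekete et al.~\cite{CAD} use a finite automaton to simulate a Turing machine that rebuilds a shape of passive tiles.

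The constant $\lambda$ exists by Klarner's concatenation argument~\cite{K}. Bacher's enumeration of multi-directed animals~\cite[Corollary 12]{B} gives $\lambda\ge6.475$. Madras~\cite{M} proved that every feasible pattern occurs with positive frequency in typical animals. Our Lemma~\ref{lem:pattern} is a quantitative form of his theorem, and it uses his device of surrounding a pattern by a ring.

\medskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} presents $ALG_r$ and proves the lower bound. Section~\ref{sec:variable} treats swarms of variable size, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{Swarm of robots with limited visibility}

The cells of the \emph{8-grid} are the points of $\Z^2$. Distance means $\ell_\infty$-distance unless we say otherwise, and cells at distance $1$ are adjacent. Let $B_t=[-t,t]^2\cap\Z^2$. A \emph{configuration} is a connected set $C$ of $k$ cells, each holding one robot. The other cells are \emph{vacancies}.

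The \emph{view} of the robot at $u$ is $(C-u)\cap B_r$. An \emph{$r$-local algorithm} maps each view to a displacement in $B_1$. A robot is \emph{enabled} if its displacement is not zero. The algorithm is \emph{compass-free} if it commutes with the eight symmetries of the square.

In a \emph{behavior}, a scheduler repeatedly picks one enabled robot, and this robot moves. A behavior is \emph{fair} if no robot stays enabled forever without moving. A move is \emph{legal} if it enters a vacancy and leaves the swarm connected.

Suppose that exactly one robot is enabled at all times, as is required in~\cite{YY}. Then the behavior is unique. It is also the same under the synchronous, semi-synchronous and asynchronous Look-Compute-Move schedulers, with the usual convention that a move along an edge is instantaneous. Indeed, every other robot decides to stay, so nothing changes until the enabled robot has moved.

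\subsection{The 8-grid as a channel}

The sender is $u_S=(0,0)$ and the receiver is $u_R=(m,0)$, where $m>k$. Let $\mathcal C_I$ and $\mathcal C_T$ be the sets of configurations containing $u_S$ and $u_R$, respectively. As in~\cite{YY}, a \emph{code} $\gamma$ assigns to each symbol $s_i$ a configuration $\gamma_I(s_i)\in\mathcal C_I$ and a set $\gamma_T(s_i)\subseteq\mathcal C_T$. The former are distinct and the latter are disjoint. The \emph{size} $|\gamma|$ is the number of symbols.

An algorithm \emph{realizes} $\gamma$ if every fair behavior from $\gamma_I(s_i)$ reaches $\mathcal C_T$ by legal moves, and first does so in $\gamma_T(s_i)$. The \emph{delay} is the largest number of moves this takes. The definition covers the algorithms that enable one robot at a time. It also covers all algorithms that are correct under a semi-synchronous or asynchronous adversary.

Every robot starts within distance $k-1$ of $u_S$ and ends within distance $k-1$ of $u_R$. Hence, as shown in~\cite{YY}, the delay is at least
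\begin{equation}\label{eq:delay}
k(m-2k+2).
\end{equation}

Let $\mu_r(k,m)$ be the largest size of a code realized by an $r$-local algorithm, which may depend on $k$ and $m$. The \emph{capacity} with visibility range $r$ is
\[
\mathrm{Cap}_r=\limsup_{k\to\infty}\frac1k\log\sup_{m>k}\mu_r(k,m).
\]

\subsection{Lattice animals}

An \emph{animal} is a finite nonempty connected set of cells, taken up to translation. Let $a_n$ be the number of animals with $n$ cells. Two animals can be joined by placing the lexicographically first cell of one just to the right of the last cell of the other. Thus $a_{i+j}\ge a_ia_j$, and
\[
\lambda=\lim_{n\to\infty}a_n^{1/n}\quad\text{exists, with}\quad a_n\le\lambda^n\ \text{ for all }n.
\]
Animals with one cell per column give $\lambda\ge3$. Encoding a depth-first traversal gives $\lambda\le64$. Note that $|\mathcal C_I|=ka_k$.

Constants in $O(\cdot)$ are absolute, and those in $O_r(\cdot)$ depend only on $r$.

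\section{Upper bound of $\mu_r(k,m)$}\label{sec:upper}

Fix $r\ge1$ and put $\ell=2r+3$. Let $k>\ell^2$, and let $\gamma$ be a code realized by an $r$-local algorithm. The \emph{ring} $R=B_{r+1}\setminus B_r$ is connected and has $8r+8$ cells.

\begin{lemma}\label{lem:half}
There is a connected set $P$ with $R\subseteq P\subseteq B_{r+1}$ and $|P|\le2r^2+11r+9$ such that $P\cap B_r$ is the view of an enabled robot.
\end{lemma}

\begin{proof}
An initial configuration lies in $B_{k-1}$. Consider the first move into column $k$ in some fair behavior. The robot that makes it sees nobody to its right, so its view $V$ has at most $(r+1)(2r+1)$ cells. The swarm is connected and does not fit in one view. Hence every component of $V$ is adjacent to $R$. Take $P=V\cup R$.
\end{proof}

Partition the plane into \emph{tiles}, the translates of $B_{r+1}$ by $\ell\Z^2$. A tile is \emph{marked} in a set $C$ if its content is the corresponding translate of $P$. Let $j(C)$ be the number of marked tiles. We show that a codeword with many marked tiles uses up many configurations, and that few configurations have few marked tiles.

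\begin{lemma}\label{lem:scheduler}
$\sum_i2^{j(\gamma_I(s_i))}\le(2k+1)^2\lambda^k$.
\end{lemma}

\begin{proof}
The robot at the center of a marked tile is enabled. Its move stays in the tile and does not change the view from any other center. The scheduler can therefore move any subset of these robots. From $\gamma_I(s_i)$ it reaches $2^{j(\gamma_I(s_i))}$ different configurations in this way. They lie in $B_k$, so none of them is terminal.

No configuration is obtained from two different symbols. Otherwise a fair continuation from it would first reach $\mathcal C_T$ in two disjoint sets. Finally, $B_k$ contains at most $(2k+1)^2a_k$ configurations.
\end{proof}

\begin{lemma}\label{lem:pattern}
Let $Z=\ell^2(2\lambda)^{8r+8}$ and $\kappa=\lambda^{-|P|}/Z$. Then
\[
\sum_{C\in\mathcal C_I}2^{-j(C)}\le\ell^2k(2k+2\ell+1)^2\,\lambda^k\,(1+\kappa/2)^{-k/\ell^2}.
\]
\end{lemma}

\begin{proof}
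No configuration fits in one tile. So if $X\subseteq B_{r+1}$ is the content of a tile in a configuration, then $X\cup R$ is connected. This set has bounding box $B_{r+1}$, so its shape determines it. It arises from at most $2^{|R|}$ sets $X$. Summing over all possible contents gives
\begin{equation}\label{eq:contents}
\sum_X\lambda^{-|X|}\le(2\lambda)^{|R|}\sum_{n\le\ell^2}a_n\lambda^{-n}\le Z .
\end{equation}

Let $C\in\mathcal C_I$, and let $I$ be a set of tiles that meet $C$. Replace the content of each tile in $I$ by $P$, and call the result $C'$. It is connected, since $P$ is connected and a path can enter a tile only through its ring. Also $C'\subseteq B_{k+\ell}$ and $|C'|\le\ell^2k$. Give the pair $(C,I)$ the weight
\[
\lambda^{-|C|}\,2^{-j(C)}\,(\kappa/2)^{|I|}.
\]
Each $C$ meets at least $k/\ell^2$ tiles. The total weight is therefore at least
\[
\lambda^{-k}(1+\kappa/2)^{k/\ell^2}\sum_{C\in\mathcal C_I}2^{-j(C)}.
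\]

Now fix $C'$ and $I$. By~\eqref{eq:contents}, the sum of $\lambda^{-|C|}$ over the corresponding sets $C$ is at most $\lambda^{-|C'|}\kappa^{-|I|}$. Since $j(C)+|I|\ge j(C')$, these pairs have total weight at most $\lambda^{-|C'|}2^{-j(C')}$. The tiles of $I$ are marked in $C'$, so there are at most $2^{j(C')}$ choices of $I$ for a given $C'$. Thus the total weight is at most
\[
\sum_{C'}\lambda^{-|C'|}\le(2k+2\ell+1)^2\sum_{n\le\ell^2k}a_n\lambda^{-n}\le(2k+2\ell+1)^2\ell^2k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for every $r\ge1$, every $k$ that is sufficiently large in terms of $r$, and every $m>k$,
\[
\log\mu_r(k,m)\le k\bigl(\log\lambda-\lambda^{-2r^2-cr}\bigr).
\]
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
|\gamma|^2\le\sum_i2^{j(\gamma_I(s_i))}\cdot\sum_i2^{-j(\gamma_I(s_i))}.
\]
Lemmas~\ref{lem:scheduler} and~\ref{lem:pattern}, together with $\log(1+\kappa/2)\ge\kappa/2$, give
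\[
\log|\gamma|\le k\log\lambda-\frac{\kappa k}{4\ell^2}+O_r(\log k).
\]
By Lemma~\ref{lem:half}, $\kappa/(4\ell^2)\ge\lambda^{-2r^2-O(r)}$.
\end{proof}

\section{Lower bound of $\mu_r(k,m)$}\label{sec:lower}

We divide the swarm into a \emph{cargo}, which holds the message, and an almost solid \emph{carrier}. The carrier consists of two \emph{walls} joined by a \emph{pipe} (Figure~\ref{fig}). The cargo stands still. The rear wall absorbs its leftmost piece, and the front wall builds a copy of that piece at the right end. The robots for the copy and its description both travel through the pipe, and they use forward moves only. The walls are rounded so that every robot in them sees a nearly solid half of a view.

\begin{figure}[ht]
\begin{verbatim}
      ####                                    ####
     ######                                  ######
     ####T|   Z_1    Z_2     ...     Z_J     |T####
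     ####T|            (cargo)               |T####
     ######                                  ######
     ##H########################################H##
     ###o###o####o#####o###o####o#####o###o####o###   pipe
     ##############################################
     ######                                  ######
      ####                                    ####
    rear wall                              front wall
\end{verbatim}
\caption{The swarm, not to scale. Each wall has a head (H), a tape (T) and a slit (vertical bar). The holes (o) in the pipe form the lane.}\label{fig}
\end{figure}

Throughout this section $r$ is larger than a suitable absolute constant. We use an absolute constant $g$, which is determined by the alphabets of two fixed Turing machines in Section~\ref{sec:program}. Put
\[
\rho=r^2,\qquad\beta=3g+45,\qquad\sigma=2r^2-\beta r-7(2r+1).
\]

\subsection{Cargo}

A \emph{staircase} is a Young diagram in any position and orientation. That is, it is the image of a finite down-set of $\Z_{\ge0}^2$ under a symmetry of the grid. Its columns, regarded as sets of rows, are nested intervals that either grow or shrink from left to right. The intersection of a rectangle of cells with a half-plane is a staircase. So is the part of a staircase in an interval of rows or of columns.

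A \emph{patch} is a union of at most $16$ disjoint staircases that lie in one translate of $B_r$. An animal is \emph{thin} if it contains no patch of $\sigma$ or more cells. Let $a'_b$ be the number of thin animals with $b$ cells.

\begin{lemma}\label{lem:thin}
There is an $\varepsilon$ with $0<\varepsilon\le\lambda^{-2r^2+O(r)}$ such that $a'_b\ge(\lambda e^{-\varepsilon})^b$ for infinitely many $b$.
\end{lemma}

\begin{proof}
A cell of a staircase is \emph{interior} if its eight neighbors belong to the staircase. The other cells form the \emph{rim}. The rim consists of the first row, the first column and the last cell of each diagonal. The last cells of consecutive diagonals are adjacent, so the rim is connected. Hence deleting the interior of a staircase contained in an animal leaves an animal. In a patch, each rim has at most $4(2r+1)$ cells.

If an animal is not thin, choose a patch of at least $\sigma$ cells in it and delete the union $D$ of the interiors of its staircases. Then
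\[
|D|\ge\theta:=\sigma-64(2r+1).
\]
Repeat until a thin animal remains. A staircase in $B_r$ is described by a corner, an orientation and a monotone path of length $O(r)$. So the number of possible sets $D$ that have a cell adjacent to a given cell is at most some $M=2^{O(r)}$.

Suppose that an animal with $n$ cells is reduced by $j$ deletions. List the cells of the remaining thin animal in lexicographic order, and scan the list. At its $i$th cell $z$, consider each deleted set $D$ that is not yet listed and has a cell adjacent to $z$. Record the pair $(i,D-z)$, and append the cells of these sets to the list in a fixed order. By connectivity, all $j$ sets are eventually listed. The thin animal and the set of $j$ records determine the original animal. Therefore
\[
a_n\le\sum_j\binom{nM}{j}\sum_{b\le n-j\theta}a'_b .
\]

Let $\varepsilon=3M\lambda^{-\theta}$ and $\nu=\lambda e^{-\varepsilon}$. For large $r$ we have $\varepsilon\theta\le1$ and $\nu\ge2$. If the lemma fails, then $a'_b\le K\nu^b$ for some $K$ and all $b$. This gives $a_n\le2K\nu^n(1+\nu^{-\theta})^{nM}$. Taking $n$th roots, we get $\lambda\le\nu\exp(M\nu^{-\theta})$, and so
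\[
\varepsilon\le M\nu^{-\theta}=M\lambda^{-\theta}e^{\varepsilon\theta}\le e\varepsilon/3.
\]
This is a contradiction.
\end{proof}

We pack thin animals into rectangular pieces of equal size, called \emph{slabs}.

\begin{lemma}\label{lem:slabs}
There are integers $w,h_0,n,Q$, with $w>4r+2$, $150\mid w$ and $3\mid n$, and a list of $Q$ different slabs, each a set of $n$ cells in a rectangle of width $w$ and height $h_0$, with the following properties.
\begin{enumerate}
\item[(a)] $Q\le2^{6n}$ and $\log Q\ge(\log\lambda-2\varepsilon)E$, where $E=n+(2\rho+1)w$.
\item[(b)] If any two-way infinite sequence of slabs is placed side by side, every component of the union meets every column.
\item[(c)] This union contains no patch of $\sigma+2r+1$ or more cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a large $b$ from Lemma~\ref{lem:thin}. The \emph{entry} and the \emph{exit} of an animal are the lowest cells of its leftmost and rightmost columns. Their difference takes at most $2b^2$ values. Keep a family $\mathcal X$ of at least $(\lambda e^{-\varepsilon})^b/(2b^2)$ thin animals with $b$ cells and the same difference.

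A \emph{strand} consists, from left to right, of an animal of $\mathcal X$, a horizontal path of $2r+1$ cells, an animal of $\mathcal X$ reflected in a horizontal line, and another horizontal path. The parts are attached at the entries and exits, or at their mirror images. The last path has between $2r+1$ and $2r+150$ cells, chosen so that the width $w$ is a multiple of $150$. A strand starts and ends in the same row and stays within distance $b-1$ of that row. All strands have the same number $n_0$ of cells, with $w\le n_0\le2b+4r+151$.

A slab is a stack of $N$ strands whose starting rows are $2b+2r+1$ apart, where $3\mid N$. Thus $n=Nn_0$ and $Q=|\mathcal X|^{2N}\le64^n$, and (b) holds. A translate of $B_r$ meets at most one level of strands, and on that level it meets the columns of at most one animal. Each of its other columns contains at most one cell of the union. This proves (c). Finally,
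\[
\frac{\log Q}{E}\ge\frac{2N\bigl(b(\log\lambda-\varepsilon\log e)-\log(2b^2)\bigr)}{(N+2\rho+1)(2b+4r+151)}.
\]
Since $\log e<2$, (a) holds when $b$ and $N$ are large enough.
\end{proof}

All these parameters are now fixed. They depend only on $r$.

\subsection{Carrier}

\noindent{\bf Walls and pipe.}
Let $h\ge5\rho+h_0$ be a number, depending only on $r$, that we choose later. For an integer $\xi$, let $W_\xi$ be the set of cells within Euclidean distance $\rho$ of the \emph{axis} $\{\xi\}\times[-2\rho,h]$. The rear wall is $W_\xi$, the front wall is $W_{\xi'}$, and the pipe is $[\xi,\xi']\times[-\rho,\rho]$. All their cells are occupied, except for the vacancies described below.

Initially there are $Jw$ columns between the walls, where $J\ge2$. They contain slabs $Z_1,\dots,Z_J$ in the \emph{cargo rows} $3\rho\le y<3\rho+h_0$. The \emph{periodic cargo} is the set obtained by repeating this sequence of slabs forever in both directions.

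\medskip\noindent{\bf Tapes and slits.}
The rows $2\rho\le y\le h-\rho$ are the \emph{tape rows}. In each of them, the $g=2t+4$ cells of a wall that are nearest to the other wall form a \emph{band}. Write $1$ for a robot and $0$ for a vacancy. Read toward the other wall, the band is
\[
1\,\tau_1\,1\,\tau_2\cdots1\,\tau_t\,1\,0\,1\,1 .
\]
The word $\tau_1\cdots\tau_{t-1}$ encodes a tape symbol, and all symbols have the same number of zeros. The bit $\tau_t$ is used to store spare vacancies. The rows with $\tau_t=0$ form an initial segment of the tape, whose length is the \emph{stock} of the wall. The fixed $0$ is the \emph{slit}.

A wall advances from $W_\xi$ to $W_{\xi+1}$ one row at a time, from bottom to top. We increase $\xi$ when the last row is done. Statements about a single wall use the letter $\xi$ and apply to both walls.

The $g+1$ cells covered by a band before or after its row advances form a \emph{zone}. A tape row is \emph{intact} unless its zone is being rewritten. The \emph{core} of a wall consists of the cells within Euclidean distance $\rho-g-2$ of its axis. It lies in $W_\xi\cap W_{\xi+1}$ and misses the zones.

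\medskip\noindent{\bf Lane.}
The remaining vacancies of the carrier are called \emph{holes}. Moving a hole from $p$ to an adjacent cell $p'$ means moving the robot at $p'$ to $p$.

Let $\Lambda\subset\Z$ have successive gaps $40,50,60,40,50,60,\dots$ in both directions. We call these the \emph{nominal} gaps. The \emph{lane} is a sequence of holes in rows $0$ and $1$. Initially it has one hole in row $0$ of each column in $\Lambda\cap[\xi,\xi'-2]$.

\medskip\noindent{\bf Heads.}
Each core contains a \emph{head}, which is made of holes. Its \emph{marker} consists of three holes at
\[
o,\qquad o+(5,0)+e_1,\qquad o+(0,10)+e_2,\qquad\text{where }e_1,e_2\in B_1 .
\]
The cell $o$ is the \emph{anchor}. The three holes determine the anchor and the orientation, even to an observer without a compass. Indeed, the first two are the closest pair. Of these two, only $o$ is within distance $1$ of the row or the column of the third.

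A head has two \emph{registers}, $cur$ and $next$. Each consists of $21$ holes. Each of these holes stays in its own \emph{frame}, a rectangle of height $3$ and width $\lfloor r/1000\rfloor+2$. A further $g+3$ frames of size $5\times5$ form the \emph{pocket}, and each holds at most one spare hole. The frames have fixed positions relative to $o$. They are centered on the row of $o$, lie in $o+B_{r/20}$, and are at distance at least $300$ from each other and from the marker. The placements of a register's holes in the interiors of their frames can encode $r^{20}$ different \emph{states}.

The \emph{reach} of a head is $o+B_{r/2}$. Every robot in the reach sees all of it. A head is controlled by a function $\delta$, whose arguments are a state and the content of the reach outside the marker and the register frames. Its value is one of the following:
\begin{itemize}
\item an \emph{order} for one move inside the reach;
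\item \emph{wait};
\item a \emph{step} $(q',e)$, with a new state $q'$ and a direction $e\in B_1\setminus\{0\}$.
\end{itemize}
We specify $\delta$ in Section~\ref{sec:program}.

\subsection{Algorithm $ALG_r$}

The algorithm is built from a rule for the heads and a rule for the lane.

\medskip\noindent{\bf Rule H.}
\begin{enumerate}
\item Suppose that $e_1=e_2=0$. Evaluate $\delta$ at the state in $cur$. An order is carried out, and \emph{wait} asks for no move. For a step $(q',e)$, the first hole of $next$ that is not at its place for $q'$ moves one cell toward that place. If there is no such hole, the second marker hole moves by $e$.
\item Suppose that $e_1=e\ne0$ and $e_2=0$. Let $q'$ be the state in $next$, and translate by $e$ the places that encode $q'$ in $cur$. The first hole of $cur$ that is not at its translated place moves one cell toward it. If there is no such hole, the third marker hole moves by $e$.
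\item Suppose that $e_1=e_2=e\ne0$. The anchor moves by $e$.
\end{enumerate}
Register holes follow fixed shortest paths inside their frames. In each case the register being read does not change. After case 3 the head is in case 1 again, with anchor $o+e$ and state $q'$, and all register holes are in their frames. So Rule H executes $\delta$ and asks for at most one move at a time. A head can change its state in place by making two opposite steps.

\medskip\noindent{\bf Rule L.}
Consider three vacancies within two consecutive rows. Suppose that their column differences, from left to right, are within $1$ of $(40,50)$, $(50,60)$ or $(60,40)$ in each entry. Let $p,p'$ be consecutive among the three, with $p$ on the left.
\begin{enumerate}
\item If their gap is one more than nominal, $p'$ moves one column left, into the row of $p$.
\item If their gap is one less than nominal, $p$ moves one column left in its own row.
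\end{enumerate}
The reverse of a listed pair is not listed, so the three vacancies determine which side is left. The rule is unchanged by a reflection in a horizontal line.

Suppose that all gaps of the lane are nominal, and that the first hole is moved one column left into row $y\in\{0,1\}$. Then the first gap is too long. Rule L moves the second hole, which makes the second gap too long, and so on. This \emph{forward wave} moves each hole once and ends with the last hole in row $y$. It has transmitted the bit $y$.

If the last hole is now moved one column left, the last gap is too short. A \emph{backward wave} then moves each of the other holes once and ends at the first hole. In both waves Rule L asks for exactly one move at a time. Holes move only to the left, so \emph{every robot moved by a wave advances one column to the right}. We regard each wave as shifting $\Lambda$ one column left.

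\medskip
The cargo contains accidental copies of markers and of pieces of the lane. The next definition excludes them. The robot at $u$ \emph{trusts} a vacancy $p$ if there is a staircase $Y\subseteq u+B_r$ such that
\begin{enumerate}
\item[(T1)] $p+B_g\subseteq Y$;
\item[(T2)] no two vacancies in $Y$ are adjacent;
\item[(T3)] the occupied cells of $Y$ contain a patch of at least $2r^2-\beta r$ cells.
\end{enumerate}

\noindent{\bf Algorithm $ALG_r$.}
A robot considers its view in all eight orientations. It applies Rule H to every triple of trusted vacancies that forms a marker whose reach contains the robot. (A register that encodes no state yields no move.) It applies Rule L to every triple of trusted vacancies. If these applications together ask for exactly one move of the robot itself, and this move enters a vacancy, the robot makes it. Otherwise it stays.

\medskip
By construction $ALG_r$ is $r$-local and compass-free. We call the behavior obtained by applying the two rules only to the actual heads and the actual lane the \emph{intended behavior}. We first describe it, and then prove that $ALG_r$ produces it.

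\subsection{Program of the heads}\label{sec:program}

Each head simulates a Turing machine on the tape of its wall. The state of the head records:
\begin{itemize}
\item which wall it is in, the state of the machine, and $O(1)$ further bits;
\item the positions of the anchor, of a target cell and of a traveling hole, relative to the point of the axis in the current tape row;
\item a row number among the $O(\rho)$ rows below or above the tape;
\item the position of its end of the lane relative to the axis, and the phase of $\Lambda$ there.
\end{itemize}
Work below or above the tape is done while the current tape row is the first or the last one. So all recorded coordinates are $O(r^2)$, and $r^{20}$ states suffice. The function $\delta$ is composed of the following routines.

\medskip\noindent{\bf Walking.}
The anchor stays within Euclidean distance $\rho-r/4$ of the axis and at distance at least $r/5$ from the lane. The lane ends within distance $100$ of the axis, so the head can pass around its end. The head brings its pocket holes along by orders.

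\medskip\noindent{\bf Taking and putting.}
Let $z$ be a cell of a zone or of the symmetric difference of $W_\xi$ and $W_{\xi+1}$. To \emph{take} a vacancy at $z$, the head walks to the point at Euclidean distance $r/3$ from $z$ in the direction of the nearest point of the axis, rounded to a cell. Then $z$ is in its reach, and $o+B_{r/10}$ is in the core.

The head orders the vacancy to travel toward the axis until it enters $o+B_{r/10}$. On the straight sides of the wall it travels in its own row. On the round ends it makes horizontal and vertical steps, and stays in $W_\xi\cap W_{\xi+1}$ after the first step. It then goes to a free pocket frame, keeping a distance of more than $100$ from the marker and the other frames. To \emph{put} a vacancy at $z$, the head does the reverse. At most one hole is traveling at any time.

\medskip\noindent{\bf Rewriting a zone.}
The head finds out whether a tape row has already advanced by looking at the outer end of that row. It can then read the zone. To rewrite it, the head takes the vacancies of the band, starting nearest to the core. It then puts the new ones, starting farthest from the core. Each vacancy thus travels through occupied cells. In particular, the head can simulate a step of its Turing machine.

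\medskip\noindent{\bf Advancing a row.}
In a row that is neither a tape row nor a row of the pipe, the head takes the vacancy just beyond the right end and puts a vacancy at the left end. In a row of the pipe, the rear head only puts at the left end, and the front head only takes at the right end.

In a tape row, the head also rewrites the zone so that the band moves one column right.
\begin{itemize}
\item The rear head reads the occupancy $\chi\in\{0,1\}$ of the cell that the band is about to cover, and reports it to the machine. If $\chi=0$, it takes that vacancy after those of the band. It finishes by putting a vacancy at the outer end.
\item The front head gets a bit $\chi$ from the machine. If $\chi=0$, it puts a vacancy in the cell that the band leaves, before those of the new band. It finishes by taking the vacancy beyond the outer end.
\end{itemize}
So the rear pocket loses one hole for each row of the pipe and for each absorbed cargo robot. The front pocket gains one hole for each row of the pipe and for each deposited cargo robot. All other rows are balanced.

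\medskip\noindent{\bf Using the stock.}
A pocket normally holds one hole. After a routine that changes this number by one, the head restores it at the expense or to the benefit of the stock. It leaves a bookmark in the symbol of the current tape row, walks to the end of the stock, changes one bit $\tau_t$, and returns to the bookmark.

\medskip\noindent{\bf Using the lane.}
For this routine the anchor is on the axis in row $\lfloor r/3\rfloor$, so the end of the lane is in the reach.

Let the first hole be in column $x$. To send a bit $y$, the rear head enters a state in which $\delta$ depends only on the column of that hole. If the column is $x$, it orders the hole to $(x-1,y)$. If it is $x-1$, the head waits. If it is $x-2$, the backward wave has arrived and the head goes on.

Let the last hole be in column $x'$. The front head replies from a similar state. If the column is $x'$, it orders the hole one column left. If it is $x'-1$, the head waits. If it is $x'-2$, the head reads the row of the hole as the next bit and goes on.

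The heads also keep the ends of the lane near the axes. After receiving a reply or advancing its wall by a column, the rear head takes the first hole if it is left of the rear axis. After receiving a bit or advancing its wall by a column, the front head puts a hole in row $0$ of the next column of $\Lambda$ if that column is left of the front axis. These holes travel vertically between the lane and $o+B_{r/10}$. All gaps are nominal meanwhile.

\medskip\noindent{\bf One period.}
Let $L=25E-w/2$. Then $L\ge25n$, so $L-1$ bits can name a slab. Initially the front head is waiting. A \emph{period} consists of the following phases.
\begin{enumerate}
\item The rear wall advances by $w$ columns. Its machine records the absorbed slab and finds its number in the list of slabs.
\item The rear machine sends this number as $L$ bits, the last of which is $0$. The front head replies to every bit.
\item Before its last reply, the front machine looks up the slab. Its wall advances by $w$ columns and deposits the slab.
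\end{enumerate}
The front machine erases its work space before the last reply, and the rear machine does so after it. Each head ends the period by a fixed route, so its final position, registers and pocket do not depend on the slab. We use these as its initial position, registers and pocket.

The list of slabs, the numbers $w$ and $L$, and marks on the cargo rows and the tape ends are written on both tapes from the start. The machines only sweep, copy, compare and count. They can therefore be chosen once for all $r$, and this fixes $g$. Their work space does not depend on $h$ or $J$. We choose $h$ so large that the tapes have room for their data, their work space and a stock of $3E$.

The front stock starts at $E$. The rear stock starts at $E+j$, where $0\le j<E$ is a parameter that will adjust the number of robots. Denote the resulting initial configuration by $C(Z_1,\dots,Z_J)$.

\begin{lemma}\label{lem:period}
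In the intended behavior exactly one move is asked for at each time. A period turns $C(Z_1,\dots,Z_J)$ into $C(Z_2,\dots,Z_J,Z_1)+(w,0)$, and it has $kw+O_r(1)$ moves.
\end{lemma}

\begin{proof}
A head waits from the move that starts its wave until the last move of the opposite wave. So at each time exactly one of the rear head, the front head and the lane is active.

In a period $\Lambda$ moves $2L$ columns left and each wall moves $w$ columns right. The relative shift is $2L+w=50E$, which is a multiple of $150$ since $3\mid E$. The last bit leaves all lane holes in row $0$. The last reply shifts the lane by one column after the front head has extended it. Hence the lane again occupies the columns $\Lambda\cap[\xi,\xi'-2]$, in the same position relative to the walls as at the start.

The set $\Lambda$ has three elements in every $150$ columns. So the rear head has taken exactly $E$ holes from the lane, and the front head has put exactly $E$ holes into it. By advancing, the rear wall loses $n+(2\rho+1)w=E$ holes and the front wall gains as many. Both stocks therefore stay between $0$ and $3E$ and return to their initial values. This proves the claim about the final configuration.

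The carrier has been translated by $w$ columns. Of the $Jn$ cargo cells, $n$ have been translated by $Jw$ columns. Thus the sum of the $x$-coordinates of all robots has grown by $kw$. Every move of Rule L increases this sum by one. The number of moves of Rule H depends only on $Z_1$ and $j$, so it is $O_r(1)$, and each such move changes the sum by at most one. The total number of moves is therefore $kw+O_r(1)$.
\end{proof}

\subsection{Correctness of $ALG_r$}

The \emph{open columns} are those strictly between the zones, that is, $\xi+\rho+1<x<\xi'-\rho$. There are always at least $w-1>2r+1$ of them. We collect the properties that the routines maintain.

\begin{observation}\label{obs}
The following hold throughout the intended behavior.
\begin{enumerate}
\item[(I1)] The robots of a wall lie in $W_\xi\cup W_{\xi+1}$. Outside the zones, every vacancy in $W_\xi\cap W_{\xi+1}$ or in the pipe is a hole. At most one tape row of a wall is not intact.
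\item[(I2)] In the open columns, the robots outside the pipe are exactly the cells of the periodic cargo. In the two zone columns next to them, the cells of the periodic cargo are occupied.
\item[(I3)] No two holes are adjacent. Two holes within distance $100$ belong to the same marker or both belong to the lane. Here a hole entering or leaving the lane counts as part of it.
\item[(I4)] The holes lie in at most $15$ rows: six for each head, two for the lane, and one for a traveling hole.
\end{enumerate}
\end{observation}

\begin{lemma}\label{lem:connected}
Every move of the intended behavior is legal.
\end{lemma}

\begin{proof}
Every move exchanges a vacancy with an adjacent robot, so only connectivity needs proof.

Consider a robot of a wall that is outside the zones and outside columns $\xi$ and $\xi+1$. In the next column toward the axis it has two mutually adjacent neighbors that lie in $W_\xi\cap W_{\xi+1}$ and outside the zones. One is in its own row. The other is in an adjacent row, taken toward the middle of the wall on a round end, and away from the tape if the robot is just above or below the tape. By (I1) and (I3), one of the two is occupied. So the robot is joined to column $\xi$ or $\xi+1$.

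These two columns contain a robot in every row of the wall, except possibly the two extreme rows. Their robots thus form a connected set. The argument with two neighbors also joins every robot of the pipe to both walls. Call the connected set obtained so far the \emph{body}.

Each odd position of the band holds a robot. Over consecutive intact rows these robots form a path, since two bands are offset by at most one column. A row that is not intact cuts the path into at most two parts, and each part reaches an end of the tape. There it has two mutually adjacent neighbors in $W_\xi\cap W_{\xi+1}$ in the next row, so it is attached to the body. Hence all robots in intact bands are joined to the body.

Every tape row is next to an intact tape row, and every cell of its zone is adjacent to a robot in the band of that intact row. So all robots in the zones are joined to the body. Finally, by (I2) and Lemma~\ref{lem:slabs}(b), every cargo robot in an open column is joined to a robot in a zone.
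\end{proof}

The next lemma is the reason why the walls are rounded with radius $r^2$.

\begin{lemma}\label{lem:complete}
In the intended behavior, the robot that is to move trusts the three holes to which Rule H or Rule L is applied.
\end{lemma}

\begin{proof}
Let the robot be at $u$. It suffices to find a staircase $Y\subseteq u+B_r$ that satisfies (T1) for the three holes, has no vacancies other than holes, and has
\begin{equation}\label{eq:size}
|Y|\ge\tfrac12(2r+1)\bigl(2r+1-(3g+16)\bigr).
\end{equation}
Indeed, (I3) then gives (T2). By (I4), deleting the rows that contain holes leaves at most $16$ fully occupied staircases. They have at least $|Y|-15(2r+1)\ge2r^2-\beta r$ cells, which gives (T3).

For Rule L take $Y=u+B_r$, which lies in the union of the pipe and the cores.

For Rule H, let $u^*$ be the point of the axis nearest to $u$. Write $u-u^*=dv$, where $v$ is a Euclidean unit vector, horizontal if $d=0$. By (I1), $0\le d\le\rho+1$. Define the staircase
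\[
Y=\{z\in u+B_r:\ \langle z-u^*,v\rangle\le\rho-g-4\}.
\]
For $z\in Y$, the component of $z-u^*$ along $v$ lies between $-\sqrt2\,r$ and $\rho-g-4$. The orthogonal component has length at most $\sqrt2\,r$. Since $\rho=r^2$,
\[
\|z-u^*\|_2^2\le(\rho-g-4)^2+2r^2\le(\rho-g-2)^2 .
\]
So $Y$ lies in the core, and its vacancies are holes.

Every point $z^*$ of the axis satisfies $\langle z^*-u^*,v\rangle\le0$. Hence $Y$ contains every cell of $u+B_r$ within Euclidean distance $\rho-g-4$ of the axis. The anchor is within distance $r/2$ of $u$ and within Euclidean distance $\rho-r/4$ of the axis. This gives (T1).

Finally, $Y$ contains all $z\in u+B_r$ with $\langle z-u,v\rangle\le-(g+5)$. One coordinate of $v$ has absolute value at least $1/\sqrt2$. So at most $(2r+1)(3g+16)$ cells of $u+B_r$ satisfy $|\langle z-u,v\rangle|<g+5$. By central symmetry, half of the remaining cells are on the negative side. This proves~\eqref{eq:size}.
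\end{proof}

We must also rule out a staircase that collects its solid cells partly in a wall and partly in the cargo. This is the purpose of the slits.

\begin{lemma}\label{lem:sound}
In the intended behavior, every vacancy that some robot trusts is a hole.
\end{lemma}

\begin{proof}
Let $p$ be trusted by means of a staircase $Y$. The slits of a wall lie in two adjacent columns, one for the rows that have advanced and one for the others. Among any four consecutive tape rows there are two consecutive intact ones, and their slits are adjacent vacancies. So (T2) implies:
\begin{center}
$(*)$\quad $Y$ does not contain both slit columns of a wall in four consecutive tape rows.
\end{center}
By (T1) and $(*)$, $p$ is not in a zone.

Suppose that $p$ is not a hole. Then it lies outside the carrier. Outside the cargo rows between the walls, every such vacancy has a vacant horizontal neighbor, which (T1) and (T2) forbid. So $p$ is in a cargo row and in an open column. All rows of $Y$ are then tape rows, and $Y$ leaves the open columns on at most one side.

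We claim that at most $6(2r+1)$ cells of $Y$ lie outside the open columns. The two sides are symmetric, so consider the rear wall. Its slit columns are $x_0=\xi+\rho-2$ and $x_0+1$, and the first open column is $x_0+4$. The columns $x_0+1,x_0+2,x_0+3$ contribute at most $3(2r+1)$ cells. This proves the claim if $Y$ misses column $x_0$.

Suppose that $Y$ meets column $x_0$. If its columns shrank from left to right, both slit columns of $Y$ would contain all rows of $p+B_g$, contrary to $(*)$. So they grow from left to right. Then $(*)$ shows that column $x_0$ of $Y$ has at most three cells, and so has every column to its left. These columns contribute at most $3(2r+1)$ further cells, and the claim follows.

Restrict the patch in (T3) to the open columns. By (I2) the result is a patch in the periodic cargo. It has at least
\[
2r^2-\beta r-6(2r+1)=\sigma+2r+1
\]
cells, which contradicts Lemma~\ref{lem:slabs}(c).
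\end{proof}

\begin{lemma}\label{lem:correct}
From $C(Z_1,\dots,Z_J)$, algorithm $ALG_r$ enables exactly one robot at each time and produces the intended behavior.
\end{lemma}

\begin{proof}
Consider any configuration of the intended behavior. By Lemma~\ref{lem:sound}, the robots apply the rules only to triples of holes.

A marker has diameter at most $12$, and the columns of lane holes differ by at least $39$. By (I3), a triple of holes that forms a marker is an actual marker. Its anchor and orientation are then read correctly.

By (I3) again, a triple to which Rule L applies, in any orientation, belongs to the lane. Its gaps show that its holes are consecutive and that left and right are read correctly. While a hole is entering or leaving the lane, all gaps are nominal and Rule L asks for nothing.

Thus no application asks for a move other than the intended one. By Lemma~\ref{lem:complete}, the intended robot does find its move. The lemma follows by induction on time.
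\end{proof}

\subsection{Code size and transmission delay}

\begin{theorem}\label{thm:lower}
There are absolute constants $r_0$ and $c$ with the following property. For every $r\ge r_0$ there is a constant $c_r$ such that, for all $k\ge c_r$ and $m>k$, the compass-free $r$-local algorithm $ALG_r$ realizes a code $\gamma$ for $k$ robots with
\[
\log|\gamma|\ge k\bigl(\log\lambda-\lambda^{-2r^2+cr}\bigr)
\]
and delay at most $(k+c_r)m$. Exactly one robot is enabled at each time.
\end{theorem}

\begin{proof}
The configuration $C(Z_1,\dots,Z_J)$ has $k_0+Jk_1-j$ robots, where $k_0$ depends only on $r$ and $k_1=E-w/50$. Every large $k$ has this form with $J\ge2$ and $0\le j<k_1$, and then $J\ge k/E-O_r(1)$. Start with $\xi=\rho$, so that $u_S$ holds the leftmost robot of row $0$.

By Lemmas~\ref{lem:connected} and~\ref{lem:correct}, the behavior of $ALG_r$ is the intended one and is legal. The right end of row $0$ starts beyond column $w$ and advances one column at a time, by $w$ columns in each period. So $u_R$ is reached within $\lfloor m/w\rfloor$ periods. By Lemma~\ref{lem:period}, the delay is at most $(k+O_r(1))m$.

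The $Q^J$ sequences of slabs give different animals. After $J$ periods, which take $O_r(k^2)$ moves, each initial configuration returns to a translate of itself. So its animal lies on a cycle of length $O_r(k^2)$ of the map that $ALG_r$ induces on animals. Two such cycles are equal or disjoint. Choose one of our initial configurations on each cycle. Their behaviors have no configuration in common, so they arrive in different configurations and form a code $\gamma$. By Lemma~\ref{lem:slabs}(a),
\[
\log|\gamma|\ge J\log Q-O_r(\log k)\ge k(\log\lambda-2\varepsilon)-O_r(\log k).
\]
For large $k$ this is at least $k(\log\lambda-3\varepsilon)$, and $3\varepsilon\le\lambda^{-2r^2+O(r)}$ by Lemma~\ref{lem:thin}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the main result.

\begin{corollary}
$\mathrm{Cap}_r<\log\lambda$ for every $r$, and $\log\lambda-\mathrm{Cap}_r=\lambda^{-2r^2+O(r)}$ as $r\to\infty$.
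\end{corollary}

\begin{corollary}\label{cor:capacity}
Suppose that the robots see the whole swarm and know their positions, as in~\cite{YY}. As $k\to\infty$, the largest code size on the 8-grid is $\lambda^{k-o(k)}$, uniformly in $m>k$. A code of size $\lambda^{k-o(k)}$ can be realized with delay $(1+o(1))km$, which is asymptotically optimal if $m/k\to\infty$.
\end{corollary}

\begin{proof}
Every code has size at most $|\mathcal C_I|\le k\lambda^k$. Such robots can run $ALG_r$, which moves one robot at a time. Apply Theorem~\ref{thm:lower} with $r$ tending to infinity so slowly that $c_r=o(k)$, and compare the delay with~\eqref{eq:delay}.
\end{proof}

\section{Variable swarm size code}\label{sec:variable}

Let a finite source $S$ produce the symbol $s_i$ with probability $p_i$, where $p_1\ge p_2\ge\cdots>0$. We now allow the codeword of $s_i$ to have its own swarm size $k_i$. The expected swarm size of a code $\gamma$ is $K_\gamma=\sum_ip_ik_i$.

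\begin{theorem}\label{thm:variable}
For every $\eta>0$ there are $r$ and $c$ such that the following hold for every source $S$.
\begin{enumerate}
\item Every code for $S$, with any visibility range, has $K_\gamma\ge H(S)/((1+\eta)\log\lambda)-c$.
\item For all sufficiently large $m$, $ALG_r$ realizes a code for $S$ with $K_\gamma\le(1+\eta)H(S)/\log\lambda+c$ and expected delay at most $(K_\gamma+c)m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts follow the method of~\cite[Section 4]{YY}. The initial configurations are distinct, so
\[
\sum_i\lambda^{-(1+\eta)k_i}\le U:=\sum_{k\ge1}k\lambda^{-\eta k}<\infty.
\]
The inequality $H(S)\le-\sum_ip_i\log q_i$ holds whenever $q_i>0$ and $\sum_iq_i\le1$~\cite{CT}. With $q_i=\lambda^{-(1+\eta)k_i}/U$ it gives $H(S)\le(1+\eta)K_\gamma\log\lambda+\log U$. This proves part 1.

For part 2, put $\alpha=\log\lambda/(1+\eta)$. Choose $r$ so that Theorem~\ref{thm:lower} provides at least $2^{\alpha k}$ codewords of each size $k\ge c_r$. We may take $c_r$ to be an integer. Let $k_i=\max\{c_r,\lceil(\log i)/\alpha\rceil\}$. At most $2^{\alpha k}$ symbols get size $k$, so there are enough codewords. Swarms of different sizes arrive in different configurations. Since $p_i\le1/i$,
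\[
K_\gamma\le c_r+1+\frac1\alpha\sum_ip_i\log i\le c_r+1+\frac{H(S)}\alpha .
\]
For $m>\max_ik_i$, the delay bound follows by averaging that of Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

A large swarm of anonymous oblivious robots on the 8-grid can carry asymptotically all the information in its shape along a row, at asymptotically optimal speed. Restricting the visibility range to a large constant $r$ costs $\lambda^{-2r^2+O(r)}$ bits per robot. To this precision, there is no further cost in giving up the compass and the knowledge of $k$ and $m$, or in allowing asynchrony.

Several questions remain. First, our construction needs a large $r$, and swarms that are enormous in terms of $r$. We do not know $\mathrm{Cap}_r$ for small $r$, or the least $r$ for which it is positive. Second, Theorem~\ref{thm:upper} uses the freedom of the scheduler. It does not cover algorithms that rely on many robots moving in lockstep, and we do not know whether these can reach $\log\lambda$ with a fixed range when robots may enter only vacant cells. Third, $ALG_r$ is not designed to tolerate faults. It would be interesting to know how much of its rate survives faulty moves when the visibility range stays constant.

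\end{document}
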